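\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cV{\mathcal{V}}
\def\cS{\mathcal{S}}
\def\cB{\mathcal{B}}
\def\cP{\mathcal{P}}
\def\cO{\mathcal{O}}
\def\cI{\mathcal{I}}
\def\cR{\mathcal{R}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\tW{\widetilde{W}}
\def\oW{\overline{W}}
\def\hW{\widehat{W}}
\def\hX{\widehat{X}}
\def\hM{\widehat{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\title{Minimax Optimal Completion of Block-wise Overlapping Noisy Matrices by Harmonic Averaging}
\author{Claude}
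\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of matrix completion mostly concerns entries that are missing independently, whereas data merged from several sources have whole blocks missing. We study the model of Zhou, Cai and Lu, in which each of $m$ sources reports a noisy principal submatrix of an $N\times N$ positive semi-definite matrix of rank $r$, on a random fraction of order $p_0$ of the entities. We propose {\bf H}armonic {\bf A}veraging for {\bf M}atrix {\bf I}ntegration (HAMI), which replaces the alignment of local embeddings by a harmonic mean of regularized blocks. For every $m\ge2$, it estimates the low-rank factor with spectral norm error $O\{\sigma\sqrt{mN/\lambda_{\min}}/(1+mp_0)\}$, where $\sigma$ is the noise level and $\lambda_{\min}$ is the smallest nonzero eigenvalue. The bound contains no logarithm and no factor of the rank, coherence or condition number, and it requires no signal-to-noise condition. A matching lower bound determines the minimax rate at every signal strength. Our sampling condition concerns only the total overlap of a source with all the others, and is optimal up to a constant when $mp_0\le\frac18\log N$.
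\end{abstract}
\noindent{\bf Keywords:} Block-wise missing data, harmonic mean, matrix completion, minimax rate.

\section{Introduction}

A low-rank matrix can be estimated from a small part of its entries, and this is well understood when the entries are sampled independently \citep{candes,klt,ma}. Data integration produces a different pattern. When several hospitals each compute a matrix of associations among their own medical concepts, the observed entries form a union of overlapping principal submatrices. A joint embedding of all the concepts requires the blocks that no hospital has seen.

Methods for block-wise patterns include the structured matrix completion of \citet{smc}, which fills in one missing block, and the sequential procedure of \citet{bishop}. \citet{liu} treat rectangular data by means of anchor features shared among sources. Our starting point is the work of \citet{zhou}. In their model, each of $m$ sources contains each of $N$ entities with probability of order $p_0$. Their method, BONMI, aligns the spectral embeddings of each pair of sources by an orthogonal transformation. Let $r,\mu_0,\tau$ be the rank, coherence and condition number of the population matrix, and let $K=r\mu_0\tau$. They assume
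\begin{equation}\label{eq:old}
Np_0^2\gtrsim\mu_0r\log N,\qquad \lambda_{\min}\gg\sigma\sqrt{N/p_0},\qquad \mu_0,\tau=O(1).
\end{equation}
For small $p_0$, their bound on the spectral norm error of the embedding is of order $K^3\sigma\sqrt{N/\lambda_{\min}}$ with two sources. It is of order $K^3p_0^{-3/2}\sigma\sqrt{N/\lambda_{\min}}$ with the $m\asymp1/p_0$ sources needed to cover a fixed fraction of the entities. In part of the range of $p_0$, both bounds carry a further factor $p_0\log N$.

The two closest later works refine the alignment step. \citet{cmmi} align embeddings along chains of sources and prove entrywise bounds and normal approximations. They allow fixed index sets and missing entries within blocks. Their theory needs a bounded condition number, a signal that dominates the noise in every block, and at least $r$ common entities in consecutive blocks. \citet{gsmmi} align all sources jointly by global synchronization. They analyze the alignment error in a simplified synchronization model of rank one or two, and give lower bounds for detection in rank one. To our knowledge, the minimax estimation rate in the model of \citet{zhou} has remained unknown, as has the extent to which \eqref{eq:old} is needed to attain it.

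We address both questions with {\bf H}armonic {\bf A}veraging for {\bf M}atrix {\bf I}ntegration (HAMI). Its basic step adds a ridge to each block, inverts it, averages the zero-padded inverses, and inverts again. This operation is classical. It is a weighted parallel sum \citep{anderson}, and it is the covariance intersection rule of \citet{julier}, who use it to obtain a conservative upper bound on a covariance matrix. We show that for a low-rank matrix and random blocks this upper bound is also accurate, whatever the eigenvalues are. When a typical entity lies in many sources, a cross-fitting step removes the bias of the ridge.

Our contribution has three parts. First, for all $m\geq2$ we prove the error bound
\[
\frac{\sqrt m}{1+mp_0}\,\sigma\sqrt{\frac{N}{\lambda_{\min}}}\,,
\]
which improves the two bounds above by factors of $K^3$ and $K^3/p_0$. Second, we drop the last two conditions in \eqref{eq:old} and weaken the first to $Np_0\min\{1,mp_0\}\gtrsim\mu_0r\log(mN)$. The result covers designs in which no two sources share $r$ entities, and designs in which the noise dominates the signal in every source. Third, we prove lower bounds showing that the rate is minimax optimal, and that the sampling condition cannot be weakened when $mp_0\le\frac18\log N$.

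Section \ref{sec:meth} describes the model and the method. Section \ref{sec:thm} states the upper and lower bounds, and Section \ref{sec:dis} discusses tuning and limitations. All proofs are in the supplement that follows the references.

\section{Methodology}\label{sec:meth}

\subsection{Notations}
We write $\|M\|$, $\|M\|_{\rm F}$, $\sigma_j(M)$ and $M^\dagger$ for the spectral norm, Frobenius norm, $j$th singular value and pseudo-inverse of $M$, and $\preceq$ for the semi-definite order. The matrix $[M]_t$ keeps the terms of the singular value decomposition of $M$ whose singular values exceed $t$, and $[M]_t^\dagger$ is its pseudo-inverse. Submatrices are written $M_{\cS,\cS'}$, and $M_{\cS}$ consists of the rows in $\cS$. Vectors and matrices are padded with zeros when they are used on a larger index set. For matrices with $r$ columns, $\dist(Y,X)=\min_O\|YO-X\|$, where $O$ ranges over the $r\times r$ orthogonal matrices.

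A random vector $y$ has \emph{variance proxy} $V$ if $\EE e^{v^\top y}\le e^{v^\top Vv/2}$ for all $v$. The constants $C,c>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the number $\kappa$ in Assumption \ref{as:samp}.

\subsection{Model}
Let $W^*=U\Sigma U^\top\in\RR^{N\times N}$ be positive semi-definite of rank $r$, with smallest nonzero eigenvalue $\lambda_{\min}$. Here $U\in\RR^{N\times r}$ has orthonormal columns and rows $u_i^\top$. Its coherence is $\mu_0=(N/r)\max_i\|u_i\|^2\ge1$. There are $m\ge2$ sources. Source $s$ has the index set $\cV_s=\{i:\delta_{is}=1\}$, where the $\delta_{is}\sim{\rm Bernoulli}(p_s)$ are independent, and it reports
\[
W^s=(W^*+E^s)_{\cV_s,\cV_s}.
\]
Let $\cV^*=\cup_s\cV_s$. The targets are $W_0^*=W^*_{\cV^*,\cV^*}$ and its factor $X^*\in\RR^{|\cV^*|\times r}$, which is defined up to rotation by $W_0^*=X^*X^{*\top}$. Put
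\[
p_0=\min_sp_s,\quad q=\min\{1,mp_0\},\quad d_i=\sum_s\delta_{is},\quad d=\sum_sp_s,\quad w_s=\frac{p_s}d,\quad \ell=\log(mN).
\]
Thus $d$ is the expected number of sources that contain an entity, and $q$ is the order of the fraction of entities observed.

\begin{assump}\label{as:samp}
We have $\max_sp_s\le\kappa p_0$ and $Np_0q\ge C_0\,\mu_0r\ell$, for a sufficiently large $C_0=C_0(\kappa)$.
\end{assump}

Here $Np_0q$ is the order of the number of entities that one source shares with all the others together. The quantity $Np_0^2$ in \eqref{eq:old} is the order of the number it shares with a single other source.

\subsection{The Noiseless Case}
Let $\cS\subseteq\cV^*$ and $\cS_s=\cS\cap\cV_s$. Given positive definite matrices $\oW_s$ indexed by $\cS_s$, their harmonic mean is the $\cS\times\cS$ matrix
\begin{equation}\label{eq:H}
H=\Big(\sum_{s=1}^mw_s\oW_s^\dagger\Big)^{-1}.
\end{equation}
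A \emph{splitting} of $v\in\RR^{\cS}$ is a family of vectors $v_s$, supported on $\cS_s$, with $\sum_sw_sv_s=v$. We call it \emph{balanced} if $U_{\cS}^\top v_s=U_{\cS}^\top v$ for all $s$.

\begin{proposition}\label{prop:H}
{\rm(a)} Suppose that $W^*_{\cS_s,\cS_s}\preceq\oW_s\preceq W^*_{\cS_s,\cS_s}+\Theta_s$ for all $s$. Then $H\succeq W^*_{\cS,\cS}$, and every balanced splitting of $v$ satisfies
\[
v^\top(H-W^*_{\cS,\cS})v\le\sum_sw_s\,v_s^\top\Theta_sv_s .
\]
{\rm(b)} Under Assumption \ref{as:samp}, with probability $1-O(N^{-3})$, the harmonic mean of the matrices $W^*_{\cV_s,\cV_s}+\rho I$ converges to $W_0^*$ as $\rho\downarrow0$.
\end{proposition}

The inequality $H\succeq W^*_{\cS,\cS}$ is the familiar conservativeness of covariance intersection. The bound in the other direction does not involve $\Sigma$, which is why our results need no condition on the eigenvalues.

\subsection{HAMI with Few Sources per Entity}\label{sec:few}
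The inputs of HAMI are the data, $N$, the probabilities $p_s$, and a bound $\sigma>0$ on the noise level. The rank is used only in the last step. Define
\begin{equation}\label{eq:nu}
\rho=A_1\sigma\sqrt{Np_0},\qquad \nu=\sigma\sqrt{N/p_0}\;\min\{mp_0,(mp_0)^{-1/2}\}.
\end{equation}
The tuning constants $A_1,A_2,A_3$ are sufficiently large, are chosen in this order, and depend only on $\kappa$. If a step below is undefined, the output is zero. When $d<40$ we proceed as follows.

\smallskip
{\it Step I: Local estimation.} If $d>1/2$, let $\tW_s=W^s$ and $J_s=I$. If $d\le1/2$, shared entities are scarce, so we denoise them and give them a smaller ridge. Divide $\cV_s$ into $\cP_s=\{i\in\cV_s:d_i=1\}$ and $\cO_s=\cV_s\setminus\cP_s$. Let $J_s$ be diagonal with entries $1$ on $\cP_s$ and $d$ on $\cO_s$, and set
\[
\tW_s=W^s_{\cV_s,\cP_s}\,[W^s_{\cP_s,\cP_s}]_\rho^\dagger\,W^s_{\cP_s,\cV_s}.
\]

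{\it Step II: Aggregation.} Let $\hW$ be the harmonic mean \eqref{eq:H} of $\oW_s=\tW_s+A_2\rho J_s$, with $\cS=\cV^*$.

\smallskip
{\it Step III: Low-rank approximation.} Take the $r$ largest eigenvalues $\widehat\lambda_j$ of $(\hW+\hW^\top)/2$ and their orthonormal eigenvectors $\widehat u_j$. Output the matrix $\hX$ with columns $\max\{\widehat\lambda_j,0\}^{1/2}\widehat u_j$.

\subsection{HAMI with Many Sources per Entity}\label{sec:many}
Now let $d\ge40$. The bias caused by the ridge does not shrink as sources are added. We therefore use the harmonic mean only to learn linear maps that extend a partly observed row to a full one, and we apply these maps to other rows. Call entity $i$ \emph{regular} if $d/2\le d_i\le2d$. Give each entity an independent uniform label in $\{1,2,3\}$. Let $\cI_a$ be the set of entities of $\cV^*$ with label $a$, and let $\cR_a$ be its set of regular entities.

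\smallskip
{\it Step I: Transfer matrices.} For each label $b$, let $\cB=\cR_b$, $\cB_s=\cB\cap\cV_s$ and $\tW_s=[W^s_{\cB_s,\cB_s}]_\rho$. Let $H$ be the harmonic mean of $\oW_s=\tW_s+3\rho I$, with $\cS=\cB$, and put
\begin{equation}\label{eq:G}
G_s=\oW_s^\dagger H,\qquad G_s'=[\tW_s]_t^\dagger H,\qquad t=\rho\min\{d,1/p_0\}^{1/2}.
\end{equation}

{\it Step II: Imputation.} For each $b$, estimate $W^*_{\cV^*\setminus\cI_b,\cR_b}$ by the matrix $T^b$ with rows
\[
T^b_i=\begin{cases}
d_i^{-1}\sum_{s:\,i\in\cV_s}W^s_{i,\cB_s}G_s,& i\text{ regular},\\[2pt]
W^{s(i)}_{i,\cB_{s(i)}}G'_{s(i)},&\text{otherwise},
\end{cases}
\]
where $s(i)$ is the first source that contains $i$. For each ordered pair of labels $(a,a')$, choose $b\ne a$ and $b'\notin\{a',b\}$, and set
\begin{equation}\label{eq:assemble}
\hW_{\cI_a,\cI_{a'}}=T^b_{\cI_a}\,\big[T^b_{\cR_{b'}}\big]_{A_3\nu}^\dagger\,\big(T^{b'}_{\cI_{a'}}\big)^\top.
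\end{equation}

{\it Step III} is the same as in Section \ref{sec:few}.

\begin{remark}
The identity $\sum_sw_sG_s=I$ holds exactly, however noisy the blocks are. The errors of the maps $G_s$ thus have weighted mean zero, and they average out over the sources that contain a regular entity. The procedure uses $O(m)$ matrix decompositions and products, so its cost is $O(mN^3)$.
\end{remark}

\section{Theoretical Analysis}\label{sec:thm}

\begin{assump}\label{as:noise}
The matrices $E^s$ are symmetric and independent of the index sets. The entries $E^s(i,j)$, for $i\le j$ and $1\le s\le m$, are independent, with mean zero and variance proxy $\sigma^2$.
\end{assump}

The noise variances may differ across entries and sources. Nothing is assumed about the eigenvalues of $W^*$, and $r$ and $\mu_0$ may grow with $N$. With $\nu$ as in \eqref{eq:nu}, define
\[
\psi(\lambda)=\min\bigg\{\frac{\sqrt m}{1+mp_0}\,\sigma\sqrt{\frac N\lambda},\ \sqrt\nu\bigg\}\asymp\min\Big\{\frac{\nu}{\sqrt{q\lambda}},\ \sqrt\nu\Big\}.
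\]

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:samp} and \ref{as:noise}, for every $m\ge2$, the output of HAMI satisfies
\[
\dist(\hX,X^*)\lesssim\psi(\lambda_{\min})\qquad\text{and}\qquad\|\hX\hX^\top-W_0^*\|\lesssim\nu
\]
with probability $1-O(N^{-3})$.
\end{theorem}

\begin{remark}[Comparison of rates]
The guarantees of \citet{zhou} have failure probability $O(m^2N^{-3})$, so they concern $m\le N^{3/2}$. In that range \eqref{eq:old} implies the inequality $Np_0q\gtrsim\mu_0r\ell$, because $q\ge p_0$. In units of $\sigma\sqrt{N/\lambda_{\min}}$, and omitting their possible extra factor $p_0\log N$, the bounds compare as follows. The second row is their multi-source setting, with $p_0,\epsilon\le1/2$.
\[
\begin{array}{c|c|c}
m&\text{\rm BONMI}&\text{\rm HAMI}\\ \hline
2&K+(1-p_0)K^3&1\\[2pt]
\lceil\log\epsilon/\log(1-p_0)\rceil&K^3p_0^{-3/2}\log^2(1/\epsilon)&\{p_0\log(1/\epsilon)\}^{-1/2}
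\end{array}
\]
\end{remark}

\begin{remark}[Weak sources and small overlaps]
Since $\sigma_r(X^*)^2\asymp q\lambda_{\min}$, the error is negligible relative to $\sigma_r(X^*)$ once $\lambda_{\min}\gg\sigma\sqrt{N/\{p_0(1+mp_0)\}}$. When $mp_0\to\infty$, this allows the signal $p_0\lambda_{\min}$ of each source to be far below its noise level $\sigma\sqrt{Np_0}$. Also, for bounded $\mu_0r$, Assumption \ref{as:samp} allows $Np_0\asymp\log N$ and $m\asymp N/\log N$. Then $m^2(Np_0^2)^3\to0$, so with probability tending to one no two sources share three entities. For $r\ge3$, no pairwise alignment is determined in this design.
\end{remark}

We turn to optimality. Let $\mathcal W(r,\mu,\lambda)$ be the class of positive semi-definite $N\times N$ matrices of rank $r$ with $\mu_0\le\mu$ and $\lambda_{\min}\ge\lambda$.

\begin{theorem}\label{thm:lower}
Let $\mu\ge6$ and $\lambda>0$, and let Assumption \ref{as:samp} hold with $\mu$ in place of $\mu_0$. Let the noise entries in Assumption \ref{as:noise} be Gaussian with variance $\sigma^2$. Then
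\[
\inf_{\hX}\sup_{\mathcal W(r,\mu,\lambda)}\PP\big\{\dist(\hX,X^*)\ge c\,\psi(\lambda)\big\}\ge\frac1{10},\qquad
\inf_{\hW}\sup_{\mathcal W(r,\mu,\lambda)}\PP\big\{\|\hW-W_0^*\|\ge c\,\nu\big\}\ge\frac1{10},
\]
where the infima are over all estimators.
\end{theorem}

Hence $\psi(\lambda)$ and $\nu$ are the minimax rates, for every $\lambda>0$. The last result concerns the sampling condition.

\begin{proposition}\label{prop:nec}
Suppose there is no noise, $p_s=p_0\le1/2$ for all $s$, and $2\le\mu\le N/(2r)$. For every estimator $\hW$ and every $\lambda>0$,
\[
\sup_{\mathcal W(r,\mu,\lambda)}\PP(\hW\ne W_0^*)\gtrsim\min\Big\{1,\frac{Np_0}{\mu r}\Big\}^2\exp\Big(-2mp_0-\frac{4Np_0q}{\mu r}\Big).
\]
\end{proposition}

\begin{remark}
Suppose that $p_0\ge1/N$ and $mp_0\le\frac18\log N$, so that $\ell\asymp\log N$. If $Np_0q\le\frac1{16}\mu r\log N$, the right side is at least of order $N^{-5/2}$. In this range, Assumption \ref{as:samp} is therefore necessary, up to its constant, for failure probability $O(N^{-3})$. If $mp_0\le1$ and $Np_0q\le\mu r\le Np_0$, every estimator fails with constant probability.
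\end{remark}

\section{Discussion}\label{sec:dis}

\subsection{Unknown Noise Level}
Theorem \ref{thm:upper} applies with any upper bound on the noise level in place of $\sigma$. If a statistic lies in $[\sigma,C\sigma]$ with probability $1-O(N^{-3})$, we may round it up to a power of two and use it as the input. A union bound over the $O(1)$ possible values preserves the theorem.

Suppose all noise variances are at least a known constant times $\sigma^2$. Then a multiple of the residual estimator of \citet{zhou} is such a statistic, with constants now also depending on this ratio. Indeed, let $E=E^1_{\cV_1,\cV_1}$. The squared Frobenius distance from $W^1$ to the matrices of rank at most $r$ lies between $\|E\|_{\rm F}^2-2r\|E\|^2$ and $\|E\|_{\rm F}^2$. Both are of order $\sigma^2|\cV_1|^2$, by Bernstein's inequality, Lemma \ref{lem:sets}(i) and Assumption \ref{as:samp}.

\subsection{Conclusion}
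We have determined the minimax spectral norm rates for completion from random overlapping blocks, and attained them in polynomial time without conditions on the spectrum. The guarantees are for HAMI, and we do not claim that BONMI attains them. Unlike BONMI, our method takes the sampling probabilities as inputs. Its constants are not optimized, and we report no numerical study. The proof uses positive semi-definiteness and the randomness of the index sets, and it does not give the entrywise inference of \citet{cmmi}. The weakest sampling condition for $mp_0\gg\log N$ is left open.

\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

We first prove the results of the main text. The lemmas they use are stated and proved in Section \ref{sec:details}. Throughout, ``with high probability'' means with probability $1-O(N^{-3})$. Assumption \ref{as:samp} gives
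\begin{equation}\label{eq:basic}
w_s\asymp\frac1m,\qquad d\asymp mp_0,\qquad \|u_i\|^2\le\frac{p_0q}{C_0\ell},\qquad r\ell\le\frac{Np_0q}{C_0}.
\end{equation}
When working on a set $\cS$, we write $\Pi_s$ for the coordinate projection onto $\cS_s$, and $D=\diag(d_i:i\in\cS)$. Note that $\sum_s\|\Pi_sD^{-1}v\|^2=v^\top D^{-1}v$.

\section{Proof of Proposition \ref{prop:H}}
The vectors $v_s^\circ=\oW_s^\dagger Hv$ form a splitting of $v$. Any other splitting is $v_s^\circ+h_s$, with $h_s$ supported on $\cS_s$ and $\sum_sw_sh_s=0$. The cross term $\sum_sw_sh_s^\top\oW_sv_s^\circ=\sum_sw_sh_s^\top Hv$ vanishes. This gives the classical variational formula
\begin{equation}\label{eq:var}
v^\top Hv=\sum_sw_s\,v_s^{\circ\top}\oW_sv_s^\circ=\min_{\text{splittings}}\ \sum_sw_s\,v_s^\top\oW_sv_s .
\end{equation}
By convexity, $\sum_sw_sv_s^\top W^*_{\cS,\cS}v_s\ge v^\top W^*_{\cS,\cS}v$ for every splitting, so $H\succeq W^*_{\cS,\cS}$. For a balanced splitting, $v_s^\top W^*_{\cS,\cS}v_s=v^\top W^*_{\cS,\cS}v$ for every $s$. Substituting it in \eqref{eq:var} proves (a). By Lemma \ref{lem:split}, with high probability every $v\in\RR^{\cV^*}$ has a balanced splitting. Part (b) follows from (a) with $\Theta_s=\rho I$.\qed

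\section{Proof of Theorem \ref{thm:upper}}
We show that with high probability
\begin{equation}\label{eq:goal}
\|\hW-W_0^*\|\lesssim\nu,
\end{equation}
and then pass to the factor.

\subsection{Completion Error When $d<40$}
We claim that with high probability, for all $s$,
\begin{equation}\label{eq:local}
\|J_s^{-1/2}(\tW_s-W^*_{\cV_s,\cV_s})J_s^{-1/2}\|\lesssim\rho .
\end{equation}
For $d>1/2$ this is Lemma \ref{lem:sets}(i). For $d\le1/2$, apply Lemma \ref{lem:skel} with threshold $\rho$ and
\[
M=W^*_{\cP_s,\cP_s},\quad \hM=W^s_{\cP_s,\cP_s},\quad \Phi=\Psi^\top=J_s^{-1/2}U_{\cV_s}U_{\cP_s}^\dagger,\quad \hM_1=\hM_2^\top=J_s^{-1/2}W^s_{\cV_s,\cP_s}.
\]
Lemma \ref{lem:sets} gives $\|\hM-M\|\le\rho$ and $\|\Phi\|^2\le1+\|U_{\cO_s}\|^2/\{d\,\sigma_r(U_{\cP_s})^2\}\lesssim1$. By Weyl's inequality, $[\hM]_\rho=Z\Lambda Z^\top$ is positive semi-definite and $Z$ has at most $r$ columns. Given the index sets, $Z$ is independent of $E^s_{\cO_s,\cP_s}$. By (F2), Lemma \ref{lem:sets}(iii) and \eqref{eq:basic},
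\[
\|(\hM_1-\Phi M)Z\|\le\rho+d^{-1/2}\|E^s_{\cO_s,\cP_s}Z\|\lesssim\rho+\sigma\sqrt{(|\cO_s|+r+\ell)/d}\lesssim\rho .
\]
Since $\Phi M\Psi=J_s^{-1/2}W^*_{\cV_s,\cV_s}J_s^{-1/2}$, this proves \eqref{eq:local}.

For large $A_2$ we obtain $W^*_{\cV_s,\cV_s}\prec\oW_s\preceq W^*_{\cV_s,\cV_s}+2A_2\rho J_s$. Take a unit vector $v$ and its balanced splitting from Lemma \ref{lem:split}, for which $\sum_s\|h_s\|^2\lesssim1/q$. In both cases of Step I, $J_s\preceq I$, and the entries of $J_s$ on the support of $h_s$ are $O(q)$. Proposition \ref{prop:H}(a) gives
\[
0\le v^\top(\hW-W_0^*)v\lesssim\rho m\Big(v^\top D^{-1}v+q\sum_s\|h_s\|^2\Big)\lesssim\rho m .
\]
As $mp_0<40$, we have $\rho m\asymp\nu$, and \eqref{eq:goal} follows.

\subsection{Imputation Error When $d\ge40$}
Put $\eta=\rho/p_0$. In this case $q\asymp1$, $\nu\asymp\eta/\sqrt d$ and $\sigma^2\asymp\eta^2p_0/N$. Fix a label $b$ and let $\cB=\cR_b$. We prove that with high probability
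\begin{equation}\label{eq:T}
\|T^b-W^*_{\cV^*\setminus\cI_b,\cB}\|\lesssim\eta/\sqrt d .
\end{equation}
Condition on all labels, on the indicators of the entities with label $b$, and on the noise entries whose two indices have label $b$. This fixes the matrices $\Delta,G_s,G_s',L_s,\Gamma_s,\Gamma_s'$ of Lemma \ref{lem:transfer}, and we may assume that its conclusions hold. Below, $i$ ranges over the entities whose label is not $b$. Their indicators $\delta_{is}$ and noise vectors $e_{is}=(E^s_{i,\cB})^\top$ remain independent and keep their original laws.

Let $\gamma_{is}=\Gamma_s^\top u_i$ and $\gamma'_{is}=\Gamma_s'^\top u_i$. Lemma \ref{lem:transfer}, \eqref{eq:basic}, $\sum_sw_sG_s=I$ and $\sum_iu_iu_i^\top\preceq I$ imply
\begin{equation}\label{eq:gamma}
\|\gamma_{is}\|^2+\|\gamma'_{is}\|^2+\frac{r\sigma^2}{p_0^2}\lesssim\frac{\eta^2}\ell,\qquad
\sum_sp_s\gamma_{is}=0,\qquad
\Big\|\sum_{i,s}p_s\gamma_{is}\gamma_{is}^\top\Big\|\lesssim d\eta^2 .
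\end{equation}

\paragraph{Regular rows.} Since $\Pi_sG_s=G_s$, a regular entity satisfies
\[
d_i(T^b_i-W^*_{i,\cB})^\top=\sum_s(\delta_{is}-p_s)\gamma_{is}+\sum_s\delta_{is}L_s^\top e_{is}+\frac{\Delta}{3\rho}\sum_s\delta_{is}\Pi_se_{is}.
\]
Let $Y_1,Y_2,Y_3$ have these three terms as their $i$th columns when $i$ is regular, and zero columns otherwise. Because $d_i\ge d/2$, it suffices to show that $\|Y_k\|^2\lesssim d\eta^2$ for $k=1,2,3$. Let $\theta=c\ell/(d\eta^2)$ with $c$ small.

For $Y_1$, parts (c) and (a) of Lemma \ref{lem:rows} and \eqref{eq:gamma} give $\|Y_1\|^2\lesssim d\eta^2+\ell/\theta\lesssim d\eta^2$.

Given the indicators, a regular column of $Y_2$ has variance proxy $V_i=\sigma^2\sum_s\delta_{is}L_s^\top L_s$. Since $d_i\le2d$, ${\rm rank}(L_s)\le2r$ and $\|L_s\|\lesssim1/p_0$, we have $\tr V_i\lesssim d\eta^2/\ell$. Thus $\theta\tr V_i\le1/8$. Parts (b) and (a) of Lemma \ref{lem:rows} yield
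\[
\|Y_2\|^2\lesssim N\sigma^2d\,\Big\|\sum_sw_sL_s^\top L_s\Big\|+\ell/\theta\lesssim d\eta^2 .
\]

For $Y_3$, condition on all indicators. The entries $\sum_s\delta_{is}\delta_{js}E^s(i,j)$, for regular $i$ and $j\in\cB$, are independent. Their variance proxies are $\sigma^2n_{ij}$, where $n_{ij}=\sum_s\delta_{is}\delta_{js}\le2d$. As both $i$ and $j$ are regular, each row sum and column sum of $(n_{ij})$ is at most $2d\max_s|\cV_s|\lesssim dNp_0$. By (F3), this noise matrix has norm $O(\sigma\sqrt{dNp_0}+\sigma\sqrt{d\ell})=O(\rho\sqrt d)$. Since $\|\Delta\|\lesssim\eta$, we get $\|Y_3\|\lesssim\eta\sqrt d$.

\paragraph{Irregular rows.} If $d\ge60\ell$, then by \eqref{eq:irr} all entities are regular with high probability. So let $d<60\ell$. Then $m\le d/p_0\le N$ by \eqref{eq:basic}. Hence $\ell\le2\log N$ and $d\ell\lesssim N$.

If $i\in\cV^*$ is irregular and $s(i)=s$, the error of its row is $y_i=\gamma'_{is}+\zeta_{is}$, where $\zeta_{is}=G_s'^\top e_{is}$. Put $y_i=0$ for all other $i$. The vector $\zeta_{is}$ has variance proxy $V_s'=\sigma^2G_s'^\top G_s'$. By Lemma \ref{lem:transfer} and \eqref{eq:gamma},
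\[
\|V_s'\|\lesssim\eta^2\Big(\frac1{Np_0d}+\frac1N\Big)\lesssim\frac{\eta^2}{d\ell},\qquad \tr V_s'\lesssim\frac{r\sigma^2}{p_0^2}\lesssim\frac{\eta^2}{\ell}.
\]
This time take $\theta=cd\ell/\eta^2$. For small $c$, we have $2\theta\|V_s'\|\le1/8$ and $2\theta\|\gamma'_{is}\|^2+4\theta\tr V_s'\le d/20$. For any vectors $\gamma,\zeta$,
\[
e^{\theta\|\gamma+\zeta\|^2}(\gamma+\zeta)(\gamma+\zeta)^\top\preceq2e^{2\theta\|\gamma\|^2}e^{2\theta\|\zeta\|^2}(\gamma\gamma^\top+\zeta\zeta^\top).
\]
By \eqref{eq:irr}, entity $i$ is irregular with $s(i)=s$ with probability at most $2p_se^{-d/10}$. Lemma \ref{lem:rows}(b), used with $2\theta$, therefore gives
\[
\sum_i\EE\big[e^{\theta\|y_i\|^2}y_iy_i^\top\big]\preceq16\,d\,e^{-d/20}\sum_sw_s\big(\Gamma_s'^\top\Gamma_s'+N\sigma^2G_s'^\top G_s'\big)\preceq Cd^2e^{-d/20}\eta^2I .
\]
By Lemma \ref{lem:rows}(a), $\|\sum_iy_iy_i^\top\|\lesssim d^2e^{-d/20}\eta^2+\ell/\theta\lesssim\eta^2/d$. This proves \eqref{eq:T}.

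\subsection{Completion Error When $d\ge40$}
For the block \eqref{eq:assemble}, let
\[
M=W^*_{\cR_{b'},\cR_b},\qquad \Phi=U_{\cI_a}U_{\cR_{b'}}^\dagger,\qquad \Psi=(U_{\cI_{a'}}U_{\cR_b}^\dagger)^\top .
\]
By Lemma \ref{lem:sets}(iv), $\|\Phi\|,\|\Psi\|\le3$. Also $\Phi M=W^*_{\cI_a,\cR_b}$, $M\Psi=W^*_{\cR_{b'},\cI_{a'}}$ and $\Phi M\Psi=W^*_{\cI_a,\cI_{a'}}$. By \eqref{eq:T}, for large $A_3$, the matrices $T^b_{\cR_{b'}}$, $T^b_{\cI_a}$ and $(T^{b'}_{\cI_{a'}})^\top$ are within $A_3\nu$ of $M$, $\Phi M$ and $M\Psi$. Lemma \ref{lem:skel} bounds the error of the block by $90A_3\nu$. Summing over the nine blocks gives \eqref{eq:goal}.

\subsection{Low-rank Approximation}
Symmetrizing $\hW$ does not increase its error. Since $W_0^*$ is positive semi-definite of rank at most $r$, every eigenvalue discarded in Step III has modulus at most $\|\hW-W_0^*\|$. Hence $\|\hX\hX^\top-W_0^*\|\le2\|\hW-W_0^*\|\lesssim\nu$. Lemma \ref{lem:sets}(ii) gives $\sigma_r(X^*)^2\ge q\lambda_{\min}/4$. By Lemma \ref{lem:factor},
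\[
\dist(\hX,X^*)\lesssim\min\{\nu/\sqrt{q\lambda_{\min}},\sqrt\nu\}\asymp\psi(\lambda_{\min}),
\]
which completes the proof.\qed

\section{Proof of Theorem \ref{thm:lower}}
We use Assouad's method. Let $\cJ=\{1,\dots,\lceil N/2\rceil\}$ and
\[
\bar\lambda=\max\{\lambda,\nu/q\},\qquad \alpha^2=4\bar\lambda/N,\qquad \epsilon=c_1\nu/(q\bar\lambda),
\]
where $c_1\le1/4$ is a small constant. For $\omega\in\{\pm1\}^{\cJ}$, let $x_\omega$ have entries $\alpha(1+\epsilon\omega_i)$ on $\cJ$ and zero elsewhere. Let $f_2,\dots,f_r$ be the normalized indicator vectors of disjoint sets of size $\lfloor N/(2r)\rfloor$ outside $\cJ$. Put
\[
W_\omega=x_\omega x_\omega^\top+\bar\lambda\sum_{j=2}^rf_jf_j^\top .
\]
We have $\|x_\omega\|^2\ge\bar\lambda$, and the coherence is at most $\max\{50/9,4\}<6$. So $W_\omega\in\mathcal W(r,\mu,\lambda)$. Draw $\omega$ uniformly, independently of the index sets.

Let $\cJ'=\{i\in\cJ:1\le d_i\le4\kappa(1+d)\}$. We have $\PP(d_i\ge1)\ge q/2$, and $\PP\{d_i>4\kappa(1+d)\}\le q/4$ by Markov's inequality. By Chernoff's bound, with probability at least $0.7$, we have $|\cJ'|\ge Nq/16$ and $\max_s|\cV_s|\lesssim Np_0$. Condition on such index sets.

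Changing the sign of $\omega_i$ affects only row and column $i$ of $W_\omega$, by at most $4\alpha^2\epsilon$ per entry. Note that $(\nu/q)^2\asymp\sigma^2N/\{p_0(1+d)\}$. For $i\in\cJ'$, the Kullback--Leibler divergence between the two laws of the data is thus at most
\[
8d_i\max_s|\cV_s|\,\frac{\alpha^4\epsilon^2}{\sigma^2}\lesssim c_1^2\,\frac{(1+d)p_0}{N\sigma^2}\Big(\frac\nu q\Big)^2\lesssim c_1^2 .
\]
For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. So every estimator $\widehat\omega$ errs at each $i\in\cJ'$ with probability at least $1/4$. As it makes at most $|\cJ'|$ errors on $\cJ'$, it makes at least $|\cJ'|/8$ with probability at least $1/7$. On that event, the restrictions $x,x'$ of $x_\omega,x_{\widehat\omega}$ to $\cJ\cap\cV^*$ satisfy
\[
\|x-x'\|\gtrsim\alpha\epsilon\sqrt{Nq}\asymp\nu/\sqrt{q\bar\lambda}\asymp\psi(\lambda),\qquad \|x+x'\|\gtrsim\sqrt{q\bar\lambda}.
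\]

Given an estimator of $X^*$ or $W_0^*$, let $\widehat\omega$ index the nearest candidate in the relevant loss. The loss is at least half the distance between the candidates $\omega$ and $\widehat\omega$. We bound that distance below using only the indices in $\cJ\cap\cV^*$. For the matrix,
\[
\|xx^\top-x'x'^\top\|\ge\tfrac12\|x-x'\|\,\|x+x'\|\gtrsim\nu.
\]
For the factor, let $e_1$ be the first coordinate vector of $\RR^r$. For orthogonal $O$, the matrix $x'e_1^\top O-xe_1^\top$ has rank at most two. Its squared Frobenius norm is $\|x\|^2+\|x'\|^2-2O_{11}x^\top x'\ge\|x-x'\|^2$, because $x^\top x'\ge0$. Its spectral norm is thus at least $\|x-x'\|/\sqrt2\gtrsim\psi(\lambda)$. Each lower bound holds with probability at least $0.7/7$ under the prior, and hence for some fixed $\omega$.\qed

\section{Proof of Proposition \ref{prop:nec}}
Let $k=\lceil N/(\mu r)\rceil$, so that $2\le k\le2N/(\mu r)$ and $rk\le N$. Take $W^*=\lambda\sum_{j=1}^rx_jx_j^\top$, where the $x_j$ have disjoint supports of size $k$ and independent uniform signs on them. This matrix lies in $\mathcal W(r,\mu,\lambda)$. Let $\cJ$ be the support of $x_1$. Let $\mathcal A$ be the event that $\cJ\cap\cV_1$ and $\cJ\cap(\cup_{s>1}\cV_s)$ are disjoint and both nonempty. On $\mathcal A$, reversing the signs on $\cJ\cap\cV_1$ preserves the prior and the data but changes $W_0^*$. So every estimator fails with probability at least $\PP(\mathcal A)/2$.

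The two sets are disjoint with probability at least $(1-p_0q)^k\ge e^{-2kp_0q}$. Given disjointness, the entities of $\cJ$ are still independent. Each belongs to the first set with probability at least $p_0(1-p_0)^{m-1}\ge p_0e^{-2mp_0}$, and to the second with probability at least $p_0/2$. Use one half of $\cJ$ for each set. Both are then nonempty with conditional probability at least $c\min\{1,kp_0\}^2e^{-2mp_0}$, and the claim follows.\qed

\section{Details of the Proof of Theorem \ref{thm:upper}}\label{sec:details}
We use three known inequalities.
\begin{itemize}
\item[(F1)] \citep[Theorems 1.1 and 3.6]{tropp}. Let $S=\sum_iS_i$ be a sum of independent positive semi-definite $k\times k$ matrices. For $\theta,x>0$,
\[
\PP(\|S\|\ge x)\le e^{-\theta x}\tr\exp\Big(\sum_i\log\EE e^{\theta S_i}\Big).
\]
If $\|S_i\|\le R$ and $\alpha I\preceq\EE S\preceq\beta I$, then $S\succeq\alpha I/2$ except with probability $ke^{-\alpha/(8R)}$, and $S\preceq8\beta I$ except with probability $ke^{-8\beta/R}$.
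\item[(F2)] \citep[Theorem 4.4.5 and its proof by nets]{vershynin}. Let $E$ have $n$ rows and independent entries with variance proxy $\sigma^2$, and let $Z$ be fixed with $k$ orthonormal columns. Then $\|EZ\|\le C\sigma\sqrt{n+k+x}$ except with probability $2e^{-x}$. For symmetric $E$ with independent entries on and above the diagonal, $\|E\|\le C\sigma\sqrt{n+x}$ except with probability $4e^{-x}$.
\item[(F3)] \citep[Section 3]{bvh}. Let $E$ have at most $N$ rows and columns, and independent entries with variance proxies $b_{ij}^2$. Except with probability $2e^{-x}$,
\[
\|E\|\le C\Big\{\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}b_{ij}\sqrt{\log N+x}\Big\}.
\]
The Gaussian case implies this one, since symmetrization and contraction compare all moments of the norm \citep[Lemmas 6.3 and 4.6]{lt}.
\end{itemize}
We apply (F2) and (F3) with $x=5\ell$, which permits a union bound over the sources.

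\subsection{Random Index Sets}

\begin{lemma}\label{lem:sets}
If $d\ge40$, then conditionally on the values of at most two of $\delta_{i1},\dots,\delta_{im}$,
\begin{equation}\label{eq:irr}
\PP(i\text{ is irregular})\le2e^{-d/10}\le0.04 .
\end{equation}
For any $d$, under Assumptions \ref{as:samp} and \ref{as:noise}, the following hold with high probability for all $s$ and $a$.
\begin{itemize}
\item[\rm(i)] $|\cV_s|\asymp Np_0$, $\|U_{\cV_s}\|^2\lesssim p_0$ and $\|E^s_{\cV_s,\cV_s}\|\le\rho$.
\item[\rm(ii)] $(q/4)I\preceq U_{\cV^*}^\top U_{\cV^*}\preceq8\kappa qI$.
\item[\rm(iii)] If $d\le1/2$, then $\sigma_r(U_{\cP_s})^2\ge p_0/4$, $\|U_{\cO_s}\|^2\lesssim p_0d$ and $|\cO_s|\lesssim Np_0d$.
\item[\rm(iv)] If $d\ge40$, then $\sigma_r(U_{\cR_a})^2\ge1/9$ and $\sigma_r(U_{\cR_a\cap\cV_s})^2\ge p_0/9$.
\end{itemize}
\end{lemma}
\begin{proof}
The sum of the remaining indicators has mean in $[d-2,d]$. If $i$ is irregular, this sum is at least $0.45d$ below its mean or at least $0.95d$ above it. By the Chernoff and Bernstein bounds, each event has probability at most $e^{-d/10}$. This proves \eqref{eq:irr}.

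Each set $\cS$ in (i)--(iv) contains the entities independently with a common probability $\pi$, so $\EE\,U_{\cS}^\top U_{\cS}=\pi I$. The probabilities are as follows.
\[
\begin{array}{c|cccccc}
\cS&\cV_s&\cV^*&\cP_s&\cO_s&\cR_a&\cR_a\cap\cV_s\\ \hline
\pi&p_s&\in[q/2,\kappa q]&\ge p_s/2&\le p_sd&\ge0.32&\ge0.32p_s
\end{array}
\]
All these bounds are at least $p_0q/4$. Apply (F1) to $\sum_{i\in\cS}u_iu_i^\top$ with $R=p_0q/(C_0\ell)$, and to the scalar $|\cS|$ with $R=1$. For large $C_0$, each application fails with probability at most $e^{-5\ell}$. The bound on the noise follows from (F2) when $A_1$ is large.
\end{proof}

\subsection{Balanced Splittings}
The matrix $\cL$ in the next proof is a version, without translations, of the patch-stress matrix used in point cloud registration \citep{cks}.

\begin{lemma}\label{lem:split}
Let Assumption \ref{as:samp} hold. Let $\cS=\cV^*$, or let $d\ge40$ and $\cS=\cR_a$. With high probability, every $v\in\RR^{\cS}$ has a balanced splitting $v_s=w_s^{-1}(\Pi_sD^{-1}v+h_s)$, where $h_s$ is supported on $\{i\in\cS_s:d_i\ge2\}$ and
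\[
\sum_s\|h_s\|^2\lesssim\frac{\|v\|^2}{mp_0}+\frac{v^\top D^{-1}v}{q}.
\]
\end{lemma}
\begin{proof}
Write $\delta_i=(\delta_{is})_s\in\RR^m$. Let $\Omega_i=\diag(\delta_i)-\delta_i\delta_i^\top/d_i$ for $i\in\cS$, and $\Omega_i=0$ otherwise. These matrices are independent and identically distributed orthogonal projections. They annihilate the all-ones vector $\mathbf 1$, and they vanish when $d_i\le1$. Set
\[
\cL=\sum_{i=1}^N\Omega_i\otimes u_iu_i^\top,\qquad\text{so that}\qquad \EE\cL=(\EE\Omega_1)\otimes I_r .
\]
The matrix $\EE\Omega_1$ is a graph Laplacian with edge weights $\EE[1_{\{1\in\cS\}}\delta_{1s}\delta_{1k}/d_1]$. For $\cS=\cV^*$, these are at least $p_sp_k/(2+d)$ by Jensen's inequality. For $\cS=\cR_a$, they are at least $0.32p_sp_k/(2d)$ by \eqref{eq:irr}. Comparison with the complete graph shows that the eigenvalues of $\EE\cL$ on $\mathbf 1^\perp\otimes\RR^r$ are at least $cmp_0^2/(1+d)\asymp p_0q$. Each summand has norm at most $p_0q/(C_0\ell)$. By (F1), with high probability $\cL\succeq cp_0qI$ on this subspace.

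Given $v$, let $g_s=w_sU_{\cS}^\top v-U_{\cS}^\top\Pi_sD^{-1}v$. Then $\sum_sg_s=0$, so $g=(g_s)_s$ lies in the subspace. By Lemma \ref{lem:sets}(i) and (ii),
\[
\|g\|^2\lesssim(q/m)\|v\|^2+p_0\,v^\top D^{-1}v .
\]
Solve $\cL z=g$ in the subspace, and define $h_s(i)=\sum_k\Omega_i(s,k)\,u_i^\top z_k$. These vectors have the stated supports. They satisfy $\sum_sh_s=0$ and $U_{\cS}^\top h_s=(\cL z)_s=g_s$, so $(v_s)$ is a balanced splitting. Finally, $\Omega_i^2=\Omega_i$ gives $\sum_s\|h_s\|^2=z^\top\cL z\lesssim\|g\|^2/(p_0q)$.
\end{proof}

\subsection{Truncated Inverses and Transfer Matrices}
Completing a block through a truncated inverse is a standard device \citep{gtz,smc}. We need the following form.

\begin{lemma}\label{lem:skel}
Let $\|\hM-M\|\le t$, and let $[\hM]_t=Y\Lambda Z^\top$ be a reduced singular value decomposition. Suppose that $\|\Phi\|,\|\Psi\|\le\alpha$, $\|(\hM_1-\Phi M)Z\|\le\alpha t$ and $\|Y^\top(\hM_2-M\Psi)\|\le\alpha t$. Then
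\[
\|\hM_1[\hM]_t^\dagger\hM_2-\Phi M\Psi\|\le10\alpha^2t .
\]
\end{lemma}
\begin{proof}
Since $\hM Z=Y\Lambda$ and $Y^\top\hM=\Lambda Z^\top$, we can write $\hM_1Z=\Phi Y\Lambda+\Xi_1$ and $Y^\top\hM_2=\Lambda Z^\top\Psi+\Xi_2$, with $\|\Xi_1\|,\|\Xi_2\|\le2\alpha t$. Then
\[
\hM_1[\hM]_t^\dagger\hM_2-\Phi M\Psi=\Phi([\hM]_t-M)\Psi+\Phi Y\Xi_2+\Xi_1Z^\top\Psi+\Xi_1\Lambda^{-1}\Xi_2 .
\]
The first three terms have norm at most $2\alpha^2t$ each, and the last has norm at most $4\alpha^2t$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $d\ge40$, $\cB=\cR_b$ and $\eta=\rho/p_0$. With the matrices in \eqref{eq:G}, define
\[
\Delta=H-W^*_{\cB,\cB},\quad L_s=G_s-\frac{\Pi_s\Delta}{3\rho},\quad \Gamma_s=\Sigma U_{\cB}^\top(G_s-I),\quad \Gamma_s'=\Sigma U_{\cB}^\top(G_s'-I).
\]
Under Assumptions \ref{as:samp} and \ref{as:noise}, the following hold with high probability, for all $s$ and all unit vectors $v$.
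\begin{itemize}
\item[\rm(a)] $\|\Delta\|\lesssim\eta$, ${\rm rank}(L_s)\le2r$ and ${\rm rank}(G_s')\le r$.
\item[\rm(b)] $\|G_s\|+\|L_s\|\lesssim1/p_0$ and $\|G_s'\|^2\lesssim1/(p_0^2d)+1/p_0$.
\item[\rm(c)] $\sum_sw_s(\|G_sv\|^2+\|L_sv\|^2+\|G_s'v\|^2)\lesssim1/p_0$.
\item[\rm(d)] $\|\Gamma_s\|+\|\Gamma_s'\|\lesssim\eta/\sqrt{p_0}$, $\sum_sw_s\|\Gamma_sv\|^2\lesssim\eta^2$ and $\sum_sw_s\|\Gamma_s'v\|^2\lesssim d\eta^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We work on the events of Lemmas \ref{lem:sets} and \ref{lem:split}. Let $M_s=\Pi_sW^*_{\cB,\cB}\Pi_s$. By Weyl's inequality, $\tW_s$ is positive semi-definite, has rank at most $r$, and is within $2\rho$ of $M_s$. Thus
\begin{equation}\label{eq:sand}
M_s+\rho\Pi_s\preceq\oW_s\preceq M_s+5\rho\Pi_s .
\end{equation}
Let $\Psi_s=(U_{\cB}^\top\Pi_s)^\dagger U_{\cB}^\top$. Then $\|\Psi_s\|\le3/\sqrt{p_0}$ and $M_s\Psi_s=\Pi_sW^*_{\cB,\cB}$, so
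\begin{equation}\label{eq:first}
\oW_sG_s=\Pi_sH=\Pi_s\Delta+M_s\Psi_s .
\end{equation}
All entities of $\cB$ are regular, so $D^{-1}\preceq(2/d)I$ and $\sum_sw_s\Pi_s\preceq Cp_0I$.

(a) The splitting of Lemma \ref{lem:split} has $\sum_sw_s\|v_s\|^2\lesssim m/d\asymp1/p_0$. Proposition \ref{prop:H}(a) and \eqref{eq:sand} give $0\preceq\Delta\preceq C\eta I$. By \eqref{eq:first}, $3\rho L_s=M_s\Psi_s-\tW_sG_s$, which has rank at most $2r$. The rank of $G_s'$ is at most that of $\tW_s$.

(b) We have $\|\oW_s^\dagger\|\le1/(3\rho)$ and, by \eqref{eq:sand}, $\|\oW_s^\dagger M_s\|\le3$. Likewise $\|[\tW_s]_t^\dagger\|\le1/t$ and $\|[\tW_s]_t^\dagger M_s\|\le1+2\rho/t\le3$. Now \eqref{eq:first} gives $\|G_s\|\lesssim\eta/\rho+p_0^{-1/2}$ and $\|G_s'\|\lesssim\eta/t+p_0^{-1/2}$. These are the stated bounds, and the one for $L_s$ follows from (a).

(c) The minimizer in \eqref{eq:var} is $v_s^\circ=G_sv$. By \eqref{eq:sand} and convexity,
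\[
v^\top Hv\ge v^\top W^*_{\cB,\cB}v+\rho\sum_sw_s\|G_sv\|^2 .
\]
So $\sum_sw_s\|G_sv\|^2\le\|\Delta\|/\rho\lesssim1/p_0$. For $L_s$, use in addition $\sum_sw_s\|\Pi_s\Delta v\|^2\lesssim p_0\eta^2=\rho^2/p_0$. For $G_s'$, write $G_s'=F_sG_s$ with $F_s=[\tW_s]_t^\dagger\oW_s$. On an eigenvector of $\tW_s$ with eigenvalue $\lambda$, the matrix $F_s$ acts as $1+3\rho/\lambda$ if $\lambda>t$, and as zero otherwise. Hence $\|F_s\|\le4$.

(d) By \eqref{eq:first},
\[
\Pi_sU_{\cB}\Gamma_s=M_sG_s-M_s\Psi_s=\Pi_s\Delta-(\oW_s-M_s)G_s .
\]
Since $\sigma_r(\Pi_sU_{\cB})^2\ge p_0/9$, we get $p_0\|\Gamma_sv\|^2\lesssim\|\Pi_s\Delta v\|^2+\rho^2\|G_sv\|^2$. Together with (a)--(c), this proves both bounds for $\Gamma_s$.

The description of $F_s$ gives $\|\tW_s(F_s-I)\|\le3t$, and hence $\|M_s(F_s-I)\|\lesssim t$. As $\Pi_sU_{\cB}(\Gamma_s'-\Gamma_s)=M_s(F_s-I)G_s$, part (c) yields $\sum_sw_s\|(\Gamma_s'-\Gamma_s)v\|^2\lesssim t^2/p_0^2\le d\eta^2$. Finally,
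\[
\Pi_sU_{\cB}\Gamma_s'=M_s[\tW_s]_t^\dagger\Delta+\big(M_s[\tW_s]_t^\dagger M_s-M_s\big)\Psi_s .
\]
Because $t\ge\rho$, we have $[\tW_s]_t=[W^s_{\cB_s,\cB_s}]_t$. By Lemma \ref{lem:skel} with $\Phi=\Psi=I$, the matrix in parentheses has norm at most $10t$. Since $t\le\rho/\sqrt{p_0}$, the right side has norm $O(\eta)$. Therefore $\|\Gamma_s'\|\lesssim\eta/\sqrt{p_0}$.
\end{proof}

\subsection{Probability Bounds for Independent Rows}

\begin{lemma}\label{lem:rows}
Let $\theta>0$, and let all vectors have dimension at most $N$.
\begin{itemize}
\item[\rm(a)] For independent random vectors $y_i$, except with probability $Ne^{-6\ell}$,
\[
\Big\|\sum_iy_iy_i^\top\Big\|\le\Big\|\sum_i\EE\big[e^{\theta\|y_i\|^2}y_iy_i^\top\big]\Big\|+\frac{6\ell}\theta .
\]
\item[\rm(b)] If $y$ has variance proxy $V$ and $\theta\|V\|\le1/8$, then
\[
\EE e^{\theta\|y\|^2}\le e^{2\theta\tr V},\qquad \EE\big[e^{\theta\|y\|^2}yy^\top\big]\preceq4e^{2\theta\tr V}V .
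\]
\item[\rm(c)] Let $z=\sum_s(\delta_{is}-p_s)\gamma_s$, for fixed vectors with $\|\gamma_s\|^2\le\beta$. If $d\ge4$ and $64\theta d\beta\le1$, then
\[
\EE\big[1_{\{d_i\le2d\}}e^{\theta\|z\|^2}zz^\top\big]\preceq C\sum_sp_s\gamma_s\gamma_s^\top .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $e^{\theta yy^\top}\preceq I+\theta e^{\theta\|y\|^2}yy^\top$, and $\log A\preceq A-I$ for $A\succ0$. Insert these in the first inequality of (F1).

(b) Let $g$ be an independent standard Gaussian vector. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$,
\[
\EE e^{2\theta\|y\|^2}=\EE e^{2\sqrt\theta\,g^\top y}\le\EE e^{2\theta g^\top Vg}=\det(I-4\theta V)^{-1/2}\le e^{4\theta\tr V}.
\]
Integrating the sub-Gaussian tail gives $\EE(v^\top y)^4\le16(v^\top Vv)^2$. Both claims follow from the Cauchy--Schwarz inequality.

(c) Fix $v$ and put $\chi=\sum_sp_s(v^\top\gamma_s)^2$. Let $\delta'_{is},d_i',z'$ come from an independent copy of the indicators, and let $y=z-z'$. By the Chebyshev and Markov inequalities, the event
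\[
\{d_i'\le2d,\ \|z'\|^2\le8d\beta,\ (v^\top z')^2\le8\chi\}
\]
has probability at least $1/2$. It is independent of $(d_i,z)$. On it, $\|z\|^2\le2\|y\|^2+16d\beta$ and $(v^\top z)^2\le2(v^\top y)^2+16\chi$. Hence
\[
\EE\big[1_{\{d_i\le2d\}}e^{\theta\|z\|^2}(v^\top z)^2\big]\le C\,\EE\big[1_{\{d_i+d_i'\le4d\}}e^{2\theta\|y\|^2}\{(v^\top y)^2+\chi\}\big].
\]
Given $(\delta_{is}+\delta'_{is})_s$, the vector $y$ is a Rademacher sum with variance proxy $V=\sum_s|\delta_{is}-\delta'_{is}|\gamma_s\gamma_s^\top$. When $d_i+d_i'\le4d$, we have $2\theta\tr V\le1/8$. By (b), the right side is at most $C(\EE\,v^\top Vv+\chi)$. Finally, $\EE\,v^\top Vv\le2\chi$.
\end{proof}

\subsection{Orthogonal Procrustes Problem}
The last lemma is a spectral norm counterpart of Lemma 5.4 of \citet{tu}.

\begin{lemma}\label{lem:factor}
Let $X,Y\in\RR^{n\times r}$ with $\sigma_r(X)>0$, and let $\varepsilon=\|YY^\top-XX^\top\|$. Then
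\[
\dist(Y,X)\le4\min\{\varepsilon/\sigma_r(X),\sqrt\varepsilon\}.
\]
\end{lemma}
\begin{proof}
Rotate $Y$ so that $X^\top Y$ is symmetric and positive semi-definite. Put $S=Y+X$, $Z=Y-X$ and $F=YY^\top-XX^\top$. Then $2F=SZ^\top+ZS^\top$, the matrix $S^\top Z$ is symmetric, and $S^\top S$ dominates both $X^\top X$ and $Z^\top Z$. After a common rotation of $X$ and $Y$, we may write $S=Q\Lambda$, where $Q$ has orthonormal columns and $\Lambda=\diag(s_j)$ with $s_j\ge\sigma_r(X)$.

First, $(I-QQ^\top)Z=2(I-QQ^\top)FQ\Lambda^{-1}$. Next, let $M=Q^\top Z$ and $F'=Q^\top FQ$. We have $s_iM_{ij}=s_jM_{ji}$ and $2F'_{ij}=s_iM_{ji}+s_jM_{ij}$. Thus $M_{ij}=2F'_{ij}s_j/(s_i^2+s_j^2)$, that is,
\[
M=2\int_0^\infty\cos(x\Lambda)\,F'\,e^{-x\Lambda}\,dx .
\]
For $t>0$, let $P$ project onto the coordinates with $s_j\ge t$. The two formulas bound $\|(I-QQ^\top)ZP\|$ and $\|MP\|$ by $2\varepsilon/t$, so $\|ZP\|\le2\sqrt2\,\varepsilon/t$. Also $\|Z(I-P)\|\le\|S(I-P)\|\le t$. The choice $t=\sigma_r(X)$, for which $P=I$, gives the first bound. The choice $t=\sqrt\varepsilon$ gives the second.
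\end{proof}

\end{document}
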